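# Limits of Estimation and Inference in Fuzzy Boundary Discontinuity Designs: Weak First Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fuzzy boundary discontinuity design, the *Weighted Boundary Average Treatment Effect* (WBATE) is an average of local Wald ratios. With a strong first stage it can be estimated at the one-dimensional rate $n^{-s/(2s+1)}$, which suggests that a first stage almost that small could be tolerated. We show that this is false. We assume a $d$-dimensional score with density bounded above and below, a regular boundary, bounded outcomes, monotonicity, exclusion, and Hölder-$s$ reduced forms with $s>(d-1)/2$. The first stage is at least $\delta$ along the boundary, and noncompliance may be two-sided. Uniformly consistent estimation is then possible if and only if $\delta/\delta_n^*\to\infty$, where $\delta_n^*=(\log n/n)^{s/(2s+d)}/(\log n)^2$. For $\delta=n^{-a}$ with $0<a<s/(2s+d)$, we determine the minimax risk up to constants. Its exponent has infinitely many kinks in $a$ and then jumps to zero. If the first stage is also at most a fixed multiple of $\delta$, the limiting risk beyond the jump passes through infinitely many explicit constants. For bivariate scores and $s\ge1$, one-sided noncompliance restores the one-dimensional threshold.

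## 1 Introduction

We ask how much compliance is needed to learn an average causal effect in a boundary discontinuity (BD) design. In these designs eligibility changes when a multivariate score crosses a known boundary $\mathcal B$. For example, a subsidy may require both a test score above one cutoff and a wealth index below another. When compliance is imperfect, each $\mathbf x\in\mathcal B$ has an intention-to-treat effect $\tau_Y(\mathbf x)$ and a first stage $\tau_W(\mathbf x)$. Cattaneo, Titiunik and Yu (2025, henceforth CTY) summarize the resulting Wald ratios by the fuzzy WBATE,
$$
\zeta_{\mathtt{WBATE}}=\int_{\mathcal B}\zeta(\mathbf x)\,d\sigma(\mathbf x),\qquad \zeta(\mathbf x)=\frac{\tau_Y(\mathbf x)}{\tau_W(\mathbf x)},
$$
where $\sigma$ is a probability measure chosen by the researcher.

Averaging reduces the effective dimension. With $s$ derivatives and a $d$-dimensional score, the pointwise rate is $n^{-s/(2s+d)}$, whereas the mean squared error expansion in CTY's Theorem 10 gives $n^{-s/(2s+1)}$. That theorem and the confidence interval of their Theorem 11 assume a fixed distribution with $\inf_{\mathcal B}|\tau_W|>0$.

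We determine how far this condition can be relaxed, by any estimator, to $\inf_{\mathcal B}\tau_W\ge\delta$ with $\delta\to0$. Linearizing the ratio predicts a risk of order $n^{-s/(2s+1)}/\delta$. The table gives the actual minimax absolute risk under the assumptions of Section 2, for a piecewise linear boundary and $d=s=2$. In this case $r_n=(\log n/n)^{1/3}$ and $\delta_n^*=n^{-1/3}(\log n)^{-5/3}$.

| Lower bound on the first stage | Minimax risk |
|---|---|
| $\delta=n^{-a}$, $0<a\le 18/55$ | $\asymp n^{-2/5}/\delta$ |
| $\delta=n^{-a}$, $18/55<a<1/3$ | $\asymp\max_{k\ge1}\big(n^{-2k/(6k-1)}/\delta\big)^k$ |
| $\delta=n^{-1/3+o(1)}$, $\delta/r_n\to\infty$ | $n^{-1/18+o(1)}$ |
| $\delta_n^*\le\delta\le r_n$ | $-\log(\text{risk})\asymp\sqrt{\delta/\delta_n^*}$ |
| $\delta/\delta_n^*\to0$ | tends to $1$, the risk of reporting zero |

Thus, for $1/3<a<2/5$, linearization predicts a polynomially small error, yet in the worst case the data are asymptotically useless.

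We make four contributions under those assumptions. First, we find the exact order of the consistency threshold, including its logarithmic factor. Second, we find the minimax rates above it. Third, when the first stage varies by a bounded factor, we compute the exact limiting risk on a sequence of ranges below it. Fourth, we show that the obstruction disappears under complier weighting, under a continuity restriction on $\zeta$, or, for a boundary curve in the plane and $s\ge1$, under one-sided noncompliance.

The mechanism is as follows. Smooth reduced forms of size $\delta$ can change freely between cells of diameter $\delta^{1/s}$. About $\delta^{-(d-1)/s}$ such cells meet the boundary, and each has squared signal-to-noise ratio $\eta=n\delta^{2+d/s}$. When $\eta$ is small, pooling the cells reveals the $k$th joint moments of $(\tau_Y,\tau_W)$ only if $\delta^{-(d-1)/s}\eta^k$ is large. A ratio of averages needs only first moments. An average of ratios is not determined by any finite number of moments.

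### 1.1 Organization and Related Literature

Section 2 gives the model. Section 3 presents the results for the fuzzy WBATE. Besides CTY, the closest work is Chen and Gao (2026), who obtain the minimax rate $n^{-s/(2s+d-q)}$ for linear and nonlinear integrals over $q$-dimensional submanifolds under smoothness conditions. Their integrand is fixed. Ours approaches a singularity, and their rate, divided by $\delta$, is the first of infinitely many terms in the risk.

Weak identification at a scalar cutoff is studied by Feir, Lemieux and Marmer (2016) and Noack and Rothe (2024), and general impossibility results are given by Bertanha and Moreira (2020). A scalar cutoff has a single Wald ratio, so the question of what averaging can repair does not arise there.

Section 4 considers ways around the lower bounds. The use of a ratio of averages goes back at least to Frölich (2007). Caetano, Caetano and Escanciano (2026) advocate compliance weighting in fuzzy designs with covariates. Section 5 lists open questions, and the supplemental appendix contains all proofs.

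Several tools are borrowed. The pairing of polynomial approximation with moment-matching priors comes from Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Han, Jiao and Mukherjee (2020). Our use of Chebyshev polynomials follows Wu and Yang (2019), whose risk for estimating a support size also decays exponentially in a square root. Counting learnable moments at low signal-to-noise ratio is familiar from Bandeira, Niles-Weed and Rigollet (2020). Truncated multiresolution products appear in Kerkyacharian and Picard (1996) and Robins et al. (2008), and split-sample Taylor corrections in Chang and Kuchibhotla (2026), among others.

The additional difficulty here is that $\mathcal B$ contains no observations, so even linear integrals must be extrapolated with bias. Lemma SA-2 controls products of up to $\log n$ extrapolated factors, and it loses no logarithm in the final rate when their number is fixed.

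### 1.2 Notation

We write $B(\mathbf x,r)$ for a Euclidean ball, $\mathfrak m$ for Lebesgue measure, and $T_J$ for the Chebyshev polynomial of degree $J$. With $p=\lceil s\rceil-1$, the Hölder-$s$ norm of a function is the maximum of the supremum norms of its derivatives of order at most $p$ and the $(s-p)$-Hölder seminorms of those of order $p$. Constants $c,C$ and the symbols $\lesssim,\asymp$ may depend on fixed features of the model, but never on $n$, $\delta$, or the distribution. Statements hold for all sufficiently large $n$.

## 2 Setup

The score has compact support $\mathcal X\subset\mathbb R^d$, $d\ge2$, which is partitioned into known Borel regions $\mathcal A_0$ and $\mathcal A_1$. The set $\mathcal B$ is their common boundary, or a compact part of it, and $\sigma$ is a known probability measure on $\mathcal B$.

**Assumption 1 (Boundary and Weights).** There are $q\in(0,d)$ and $c_0,C_0,r_0>0$ such that, for all $\mathbf x\in\mathcal B$ and $0<r\le r_0$:

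(i) $B(\mathbf x,r)\subset\mathcal X$ and $\mathfrak m(\mathcal A_t\cap B(\mathbf x,r))\ge c_0r^d$ for $t\in\{0,1\}$;

(ii) $c_0r^q\le\sigma(B(\mathbf x,r))\le C_0r^q$.

We call the boundary *regular* when this holds with $q=d-1$. The piecewise linear boundaries of CTY, with weights bounded above and away from zero, are regular. Other values of $q$ accommodate fractal borders such as the Koch snowflake.

Each unit has potential treatment statuses $W(0),W(1)\in\{0,1\}$, indexed by assignment. Its potential outcomes $Y(0),Y(1)$ are indexed by treatment received, so exclusion is built in. With $T=\mathbb 1(\mathbf X\in\mathcal A_1)$, we observe $n$ independent copies of $(Y,W,\mathbf X)$, where $W=W(T)$ and $Y=Y(W)$.

**Assumption 2 (Fuzzy DGP).** Fix $s>q/2$, $L\ge1$, and $0<\underline f\le1/\mathfrak m(\mathcal X)\le\overline f<\infty$.

(i) $\mathbf X$ has an unknown density taking values in $[\underline f,\overline f]$ on $\mathcal X$.

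(ii) $Y(0),Y(1)\in[0,1]$ and $W(1)\ge W(0)$.

(iii) The functions $\mu_{Y,t}(\mathbf x)=\mathbb E[Y(W(t))\mid\mathbf X=\mathbf x]$ and $\mu_{W,t}(\mathbf x)=\mathbb E[W(t)\mid\mathbf X=\mathbf x]$ have extensions to $\mathbb R^d$ with Hölder-$s$ norm at most $L$.

Set $\tau_A=\mu_{A,1}-\mu_{A,0}$ for $A\in\{Y,W\}$. Part (ii) gives $|\tau_Y|\le\tau_W$ on $\mathcal B$, and hence $|\zeta|\le1$. As in CTY, whose smoothness corresponds to $s=p+1$, smoothness is imposed on the reduced forms and not separately on their ratio.

For $0<\delta\le1/8$ and $1<\kappa\le\infty$, let $\mathcal P(\delta,\kappa)$ be the set of distributions satisfying Assumption 2 with $\delta\le\tau_W\le\kappa\delta$ on $\mathcal B$. Define
$$
\mathfrak R_n(\delta,\kappa)=\inf_{\widehat\zeta}\ \sup_{\mathbb P\in\mathcal P(\delta,\kappa)}\mathbb E\big|\widehat\zeta-\zeta_{\mathtt{WBATE}}\big|,
$$
and omit $\kappa$ when it is infinite. Reporting zero shows that $\mathfrak R_n\le1$, and $\mathfrak R_n(\delta)$ is nonincreasing in $\delta$. Finally, let
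$$
a_k=\frac{s}{2s+d-q/k},\qquad a_\infty=\frac{s}{2s+d},\qquad r_n=\Big(\frac{\log n}{n}\Big)^{a_\infty},\qquad\delta_n^*=\frac{r_n}{(\log n)^2}.
$$
The exponents $a_k$ decrease to $a_\infty$. For a regular boundary, $a_1=s/(2s+1)$.

## 3 Fuzzy Weighted Boundary Average Treatment Effect

### 3.1 Consistency and Uncertainty Quantification

**Theorem 1 (Consistency Threshold: Fuzzy WBATE).** Under Assumptions 1 and 2:

(i) $\mathfrak R_n(\delta_n)\to0$ if and only if $\delta_n/\delta_n^*\to\infty$, and $\mathfrak R_n(\delta_n)\to1$ if and only if $\delta_n/\delta_n^*\to0$.

(ii) Uniformly over $\delta_n^*\le\delta\le r_n$, we have $-\log\mathfrak R_n(\delta)\asymp\sqrt{\delta/\delta_n^*}$.

(iii) If $\delta_n/\delta_n^*\to0$, every interval for $\zeta_{\mathtt{WBATE}}$ with coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal P(\delta_n)$ has worst-case expected length at least $2(1-2\alpha)-o(1)$.

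The threshold does not depend on the dimension $q$ of the boundary. The first stage can be estimated uniformly to within order $r_n$, and averaging tolerates a first stage smaller than this by a factor of order $(\log n)^2$, and no more.

The distributions used in the lower bound are simple. They have a uniform score, binary outcomes, infinitely differentiable regression functions, and conditional variances bounded away from zero. They vary with $n$, so there is no conflict with CTY's theorems for a fixed distribution.

### 3.2 Convergence Rates

**Theorem 2 (Minimax Rates: Fuzzy WBATE).** Under Assumptions 1 and 2:

(i) For each fixed $a\in(0,a_\infty)$, uniformly over $n^{-a}\le\delta\le1/8$,
$$
\mathfrak R_n(\delta)\asymp\max_{k\ge1}\Big(\frac{n^{-a_k}}{\delta}\Big)^k .
$$

(ii) If $\delta_n=n^{-a_\infty+o(1)}$ and $\delta_n/r_n\to\infty$, then $\mathfrak R_n(\delta_n)=n^{-\gamma+o(1)}$, where $\gamma=qs/(2s+d)^2$.

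Every term in the maximum matters. The identity
$$
ka_k=ka_\infty+\frac{q\,a_k}{2s+d}\tag{1}
$$
shows that $ka_k$ is strictly convex in $k$. Hence the numbers $b_k=(k+1)a_{k+1}-ka_k$ increase strictly to $a_\infty$, and $b_1>0$ because $2s+d>3q/2$. For $\delta=n^{-a}$, the $k$th term is the largest when $b_{k-1}<a<b_k$, with $b_0=0$.

The linearized rate is therefore correct up to $a=b_1$, after which each higher order of the Wald ratio's expansion dominates in turn. As $a\uparrow a_\infty$, the exponent of the risk tends to $\gamma>0$. By Theorem 1, it is zero for $a\ge a_\infty$.

### 3.3 First Stages of Comparable Size

One might attribute Theorem 1 to first stages that differ by orders of magnitude along the boundary. The next result shows that any fixed amount of relative variation prevents consistency when $\delta=n^{-a}$ with $a>a_\infty$, in each of the ranges it covers.

**Theorem 3 (Limiting Risk: Fuzzy WBATE).** Let Assumptions 1 and 2 hold, and fix $\kappa\in(1,\infty)$ and an integer $J\ge0$. If $n^{a_{J+1}}\delta_n\to0$ and, when $J\ge1$, $n^{a_J}\delta_n\to\infty$, then
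$$
\mathfrak R_n(\delta_n,\kappa)\longrightarrow 1\Big/T_J\Big(\frac{\kappa+1}{\kappa-1}\Big).
$$

For example, take $d=s=2$, $q=1$, $\kappa=2$, and $\delta_n=n^{-a}$. The limiting risk is $1$ for $a>2/5$, $1/3$ for $4/11<a<2/5$, and $1/17$ for $6/17<a<4/11$. The steps accumulate at $a=1/3$.

## 4 Complier Weighting and One-Sided Noncompliance

The lower bounds combine fixed weights, rapidly varying Wald ratios, and two-sided noncompliance. Each ingredient matters. Define the complier-weighted average
$$
\zeta_{\mathtt C}=\frac{\int\zeta\,\tau_W\,d\sigma}{\int\tau_W\,d\sigma}=\frac{\int\tau_Y\,d\sigma}{\int\tau_W\,d\sigma}.
$$

**Theorem 4 (Recovering the Lower-Dimensional Threshold).** Under Assumptions 1 and 2:

(i) $\zeta_{\mathtt C}$ can be estimated over $\mathcal P(\delta)$ with risk $\lesssim n^{-a_1}/\delta$.

(ii) Over the subclass of $\mathcal P(\delta_n)$ in which $\zeta$ has a fixed modulus of continuity on $\mathcal B$, a uniformly consistent estimator of $\zeta_{\mathtt{WBATE}}$ exists if $n^{a_1}\delta_n\to\infty$.

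(iii) Let $d=2$, $q=1$, and $s\ge1$. Over the subclass of $\mathcal P(\delta_n)$ with $W(0)=0$, a uniformly consistent estimator of $\zeta_{\mathtt{WBATE}}$ exists if and only if $n^{s/(2s+1)}\delta_n\to\infty$.

CTY's tuition subsidy application has a bivariate score and one-sided noncompliance, so it is of the favorable type in part (iii). Allowing a non-negligible share of ineligible units to obtain treatment raises the threshold by a power of $n$.

## 5 Extensions and Future Research

Our estimators serve to match the lower bounds. They may use $\delta$, $\kappa$, and the constants in the assumptions, and we give no data-driven tuning or distributional approximation for them.

We have not determined the constants in Theorem 1(ii), the $n^{o(1)}$ factor in Theorem 2(ii), or the limits at the transition points $\delta_n\asymp n^{-a_J}$ of Theorem 3. Rates under one-sided noncompliance, and its threshold when $d>2$, also remain open.

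# Supplemental Appendix

## SA-1 Preliminary Lemmas

Assumptions 1 and 2 hold throughout. The estimators use *folds*, which are independent samples of Poisson size whose mean sizes total at most $n/2$. We draw the sizes, fill the folds from the data, and report zero if more than $n$ observations are needed. All final estimates are clipped to $[-1,1]$, so this adds at most $2e^{-n/6}$ to the risk. Averaging over the auxiliary randomness cannot increase the risk. Within a fold, observations in disjoint regions are independent.

We use three elementary facts. First, if $V(\mathbf x)$ and $V(\mathbf x')$ are uncorrelated whenever $\|\mathbf x-\mathbf x'\|>4h$, with $4h\le r_0$, then Assumption 1(ii) gives
$$
\operatorname{Var}\Big[\int V\,d\sigma\Big]\le Ch^q\sup_{\mathbf x}\operatorname{Var}[V(\mathbf x)].\tag{2}
$$
Second, because $q(d-q)>0$,
$$
a_\infty\Big(1+\frac q{2s}\Big)>a_1.\tag{3}
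$$
Third, for $0\le x<1$,
$$
T_J\Big(\frac{1+x}{1-x}\Big)=\cosh\big(2J\operatorname{artanh}\sqrt x\big).\tag{4}
$$

For a fold of mean size $m$, call a bandwidth $h$ *admissible* if $m^{-1/(2s+d-q)}\le h\le r_0/4$.

**Lemma SA-1 (Local Fits).** For admissible $h$, $A\in\{Y,W\}$, and $\mathbf x\in\mathcal B$, there is an estimator $\widehat\tau_{A,h}(\mathbf x)$ using only observations in $B(\mathbf x,h)$ such that
$$
|\mathbb E\widehat\tau_{A,h}(\mathbf x)-\tau_A(\mathbf x)|\le Ch^s,\qquad
\mathbb E\big(\widehat\tau_{A,h}(\mathbf x)-\tau_A(\mathbf x)\big)^2\le C\Big(h^{2s}+\frac1{mh^d}\Big).
$$
Moreover, there is $C_1\ge1$ such that a fold of mean size $n/4$ yields pilot estimators satisfying $\max_A\sup_{\mathcal B}|\widetilde\tau_A-\tau_A|\le\rho:=C_1r_n$ with probability at least $1-1/n$.

**Lemma SA-2 (Integrated Products).** Take $K\le\lceil\log n\rceil$ folds of mean size $m=n/(4K)$, and put $M=m^{q/(2s+d)}$. Let $1\le k\le K$ and $A_1,\dots,A_k\in\{Y,W\}$. Let $v,g_1,\dots,g_k$ be known Borel functions with $|v|\le1$ and $|\tau_{A_i}-g_i|\le3\rho$ wherever $v\ne0$. Then
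$$
I=\int v\prod_{i=1}^k(\tau_{A_i}-g_i)\,d\sigma
$$
has an estimator $\widehat I$ with the following properties.

(a) For every $\beta\in(0,a_\infty)$, we have $\mathbb E|\widehat I-I|\le(C_\beta\rho)^kM^{-\beta}$, where $C_\beta\ge1$ does not depend on $k$ or $K$.

(b) If $K$ is fixed, then $\mathbb E|\widehat I-I|\le C_K\big(\rho^kM^{-1/2}+\sum_{l=1}^k\rho^{k-l}n^{-la_l}\big)$.

For the lower bounds, define the convex set
$$
\Theta=\{(y,z):|y|\le z,\ \delta\le z\le\min(\kappa\delta,1/4)\}
$$
and the function $F(y,z)=y/z$.

**Lemma SA-3 (Two Priors).** For each $\varepsilon\in(0,1)$ there are $C_\varepsilon,\omega_\varepsilon>0$ with the following property. Let $\theta_0\in\{(0,\delta),(\delta,\delta)\}$, $0<\omega\le\omega_\varepsilon$, and $k\ge1$. Let $\pi_\pm$ be finitely supported laws on $\{\theta\in\Theta:\|\theta-\theta_0\|_\infty\le\omega\}$ whose moments of total degree less than $k$ agree, and suppose that
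$$
G(u):=\int F\big(\theta_0+u(\theta-\theta_0)\big)\,d(\pi_+-\pi_-)(\theta)\ge0\quad\text{for all }u\in[0,1].
$$
Set
$$
\eta=C_\varepsilon n\omega^{1/a_\infty},\qquad
\chi=C_\varepsilon\omega^{-q/s}\sum_{j\ge k}\frac{\eta^j}{j!},\qquad
S=C_\varepsilon\omega^{q/(2s)}\min\{1,\omega/\delta\}.
$$
Then there are two priors on $\mathcal P(\delta,\kappa)$ under which $\zeta_{\mathtt{WBATE}}$ has standard deviation at most $S$ and means satisfying $\bar\zeta_+-\bar\zeta_-\ge(1-\varepsilon)^2G(1)$. The two marginal laws of the sample are within $(e^\chi-1)^{1/2}$ in total variation. Consequently,
$$
\mathfrak R_n(\delta,\kappa)\ge\tfrac12(1-\varepsilon)^2G(1)\big\{1-(e^\chi-1)^{1/2}\big\}-S.\tag{5}
$$

Since $k/a_\infty-q/s=k/a_k$, for fixed $k$ and $\eta\le1$ we have
$$
\chi\le C_{\varepsilon,k}\,(n\omega^{1/a_k})^k.\tag{6}
$$

**Lemma SA-4 (Chebyshev Priors).** Let $J\ge0$ and $\delta<\omega\le\min(\kappa\delta,1/4)$. There are laws $\pi_\pm$ satisfying the support, moment, and sign conditions of Lemma SA-3 with $\theta_0=(0,\delta)$, $k=J+1$, and $G(1)=2/T_J\big(\frac{\omega+\delta}{\omega-\delta}\big)$.

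## SA-2 Proofs

### SA-2.1 Proof of Lemma SA-1

Fix a side $t$. Let $\mathbf r_p$ be the vector of monomials of degree at most $p$, and let $\mathbf e_0$ select the constant. Put $\mathbf U_i=(\mathbf X_i-\mathbf x)/h$ and
$$
\widehat\Gamma=\frac1{mh^d}\sum_i\mathbf r_p(\mathbf U_i)\mathbf r_p(\mathbf U_i)^\top,
$$
where the sum is over $\mathbf X_i\in\mathcal A_t\cap B(\mathbf x,h)$.

Nonzero polynomials vanish only on null sets. By compactness of the unit sphere, it follows that
$$
\sup_{\|\mathbf a\|=1}\mathfrak m\{\|\mathbf u\|\le1:|\mathbf a^\top\mathbf r_p(\mathbf u)|\le\epsilon\}\to0\quad\text{as }\epsilon\to0 .
$$
With Assumptions 1(i) and 2(i), this gives $\lambda_{\min}(\mathbb E\widehat\Gamma)\ge2c_\star$ for a constant $c_\star>0$, as in CTY's invertibility lemma.

Let $E$ be the event that $\lambda_{\min}(\widehat\Gamma)\ge c_\star$ and the sum has at most $2\overline f\,\mathfrak m(B(0,1))\,mh^d$ terms. Bernstein's inequality for Poisson sums of bounded terms gives $\mathbb P(E^c)\le Ce^{-cmh^d}$. This is at most $Ch^{2s}$, because admissibility and $2s>q$ make $mh^d$ at least a positive power of $m$.

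On $E$, use the local polynomial intercept $\sum_il_iA_i$, where $l_i=(mh^d)^{-1}\mathbf e_0^\top\widehat\Gamma^{-1}\mathbf r_p(\mathbf U_i)$. On $E^c$, use zero. On $E$ the weights reproduce polynomials of degree $p$, and they satisfy $\sum|l_i|\le C$ and $\sum l_i^2\le C/(mh^d)$. Given the scores, the bias is therefore at most $Ch^s$ and the variance at most $C/(mh^d)$. On $E^c$ the error is at most one. Taking the difference of the two sides proves the first claim.

Hoeffding's inequality also gives, for $0<u\le1$,
$$
\mathbb P\big(|\widehat\tau_{A,h}(\mathbf x)-\tau_A(\mathbf x)|>Ch^s+u\big)\le Ce^{-cmh^du^2}.
$$
Take $m=n/4$ and $h=r_n^{1/s}$, so that $mh^dr_n^2=(\log n)/4$. Apply the bound with $u$ a large multiple of $r_n$ on a net of $\mathcal B$ of mesh $r_n^{1/\min(s,1)}$, which can be chosen with polynomially many points. Extending the estimates by the nearest net point proves the second claim. ∎

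### SA-2.2 Proof of Lemma SA-2

**Construction.** Let $h_j=2^{-j}m^{-1/(2s+d)}$, so that $M=h_0^{-q}$ and $h_0^s\le C\rho$. The bandwidths with $0\le j\le\bar j:=\lfloor\log_2M/(2s+d-q)\rfloor$ are admissible. Using fold $i$, define
$$
D_{i,0}=\widehat\tau_{A_i,h_0}-g_i,\qquad D_{i,j}=\widehat\tau_{A_i,h_j}-\widehat\tau_{A_i,h_{j-1}}\quad(1\le j\le\bar j).
$$
Let $\bar D_{i,j}=\mathbb ED_{i,j}$ for $j\le\bar j$, let $\bar D_{i,\bar j+1}=\tau_{A_i}-\mathbb E\widehat\tau_{A_i,h_{\bar j}}$, and let $\bar D_{i,j}=0$ for larger $j$. Then $\sum_j\bar D_{i,j}=\tau_{A_i}-g_i$.

Put $\rho_0=\rho$ and $\rho_j=h_0^s$ for $j\ge1$. Since $(mh_j^d)^{-1/2}=h_0^s2^{dj/2}$, Lemma SA-1 gives, wherever $v\neq0$,
$$
|\bar D_{i,j}|\le C\rho_j2^{-sj}\quad(j\ge0),\qquad(\mathbb ED_{i,j}^2)^{1/2}\le C\rho_j2^{dj/2}\quad(j\le\bar j).\tag{7}
$$

For $\mathbf j\in\mathbb N_0^k$, write $|\mathbf j|=\sum_ij_i$ and $j^*=\max_ij_i$, and set
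$$
x_{\mathbf j}=2^{-s|\mathbf j|},\qquad y_{\mathbf j}=M^{-1/2}2^{(d|\mathbf j|-qj^*)/2}.
$$
The estimator keeps those products whose noise bound is below their size bound:
$$
\widehat I=\sum_{\mathbf j:\,y_{\mathbf j}\le x_{\mathbf j}}\int v\prod_{i=1}^kD_{i,j_i}\,d\sigma .
$$
This is well defined, because $y_{\mathbf j}\le x_{\mathbf j}$ implies $(2s+d-q)j^*\le\log_2M$.

**Error of one product.** By independence of the folds, each retained term is unbiased for $\int v\prod_i\bar D_{i,j_i}\,d\sigma$. These integrals, summed over all $\mathbf j$, equal $I$. By (7), an omitted one is at most $C^kx_{\mathbf j}\prod_i\rho_{j_i}$ in absolute value.

For a retained term, relabel so that $j_1=j^*$, and split its integrand as
$$
v\,(D_{1,j_1}-\bar D_{1,j_1})\prod_{i>1}D_{i,j_i}\;+\;v\,\bar D_{1,j_1}\prod_{i>1}D_{i,j_i}.
$$
The first field has mean zero and is uncorrelated at distances greater than $4h_{j^*}$. By (2) and (7), its integral has standard deviation at most
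$$
C^kh_{j^*}^{q/2}\,2^{d|\mathbf j|/2}\prod_i\rho_{j_i}=C^ky_{\mathbf j}\prod_i\rho_{j_i}.
$$
The second field is uncorrelated at distances greater than $4h_0$. Its integral has standard deviation at most $C^kM^{-1/2}2^{d(|\mathbf j|-j^*)/2}\prod_i\rho_{j_i}$, which obeys the same bound because $q<d$. Hence
$$
\mathbb E|\widehat I-I|\le C^k\sum_{\mathbf j\in\mathbb N_0^k}\min\{x_{\mathbf j},y_{\mathbf j}\}\prod_i\rho_{j_i}.\tag{8}
$$

**Part (a).** We have $\rho_j\le C\rho$ and
$$
\min\{x_{\mathbf j},y_{\mathbf j}\}\le x_{\mathbf j}^{1-2\beta}y_{\mathbf j}^{2\beta}\le M^{-\beta}2^{-\{s-\beta(2s+d)\}|\mathbf j|}.
$$
The resulting sum in (8) is a product of $k$ convergent geometric series.

**Part (b).** Group the tuples by their set of nonzero coordinates. The zero tuple contributes at most $\rho^kM^{-1/2}$.

Consider a fixed set of $l\ge1$ nonzero coordinates, and put $\nu=lj^*-|\mathbf j|\ge0$. The pair $(|\mathbf j|,\nu)$ determines $j^*$, and each nonzero coordinate lies in $[j^*-\nu,j^*]$. So at most $(\nu+1)^l$ tuples share a given pair. Also,
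$$
d|\mathbf j|-qj^*=(d-q/l)|\mathbf j|-q\nu/l .
$$
For $b>0$ and $M'\ge1$, splitting the sum where its two terms cross gives
$$
\sum_{N\ge0}\min\{2^{-sN},M'^{-1/2}2^{bN/2}\}\le C_bM'^{-s/(2s+b)}.
$$
Apply this with $b=d-q/l$ and $M'=M2^{q\nu/l}$. The group contributes at most
$$
C\rho^{k-l}h_0^{sl}M^{-a_l}\sum_{\nu\ge0}(\nu+1)^l2^{-qa_l\nu/l}.
$$
The series converges, and $h_0^{sl}M^{-a_l}=m^{-la_l}$ by (1). ∎

### SA-2.3 Proof of Lemma SA-3

**Distributions.** Given a function $(y,z):\mathbb R^d\to\Theta$, let $\mathbf X$ be uniform on $\mathcal X$. Independently, let the state $(W(0),Y(W(0)))$ be uniform on $\{0,1\}^2$. Then assign types as follows, with $y$ and $z$ evaluated at $\mathbf X$.

- A unit in state $(0,0)$ is a complier with $(Y(0),Y(1))=(0,1)$ with probability $2(z+y)$.
- A unit in state $(0,1)$ is a complier with $(Y(0),Y(1))=(1,0)$ with probability $2(z-y)$.
- Every other unit has $W(1)=W(0)$ and $Y(1)=Y(0)$.

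Assumption 2(i)–(ii) holds, $\mu_{Y,0}=\mu_{W,0}=1/2$, and $(\tau_Y,\tau_W)=(y,z)$. On $\mathcal A_0$, the pair $(W,Y)$ is uniform. On $\mathcal A_1$, the values $(1,1),(0,0),(1,0),(0,1)$ have probabilities
$$
\tfrac14+\tfrac{z+y}2,\qquad\tfrac14-\tfrac{z+y}2,\qquad\tfrac14+\tfrac{z-y}2,\qquad\tfrac14-\tfrac{z-y}2.\tag{9}
$$
These are affine in $(y,z)$, and they are at least $1/8$ at $\theta_0$.

**Priors.** Choose a smooth $\varphi:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$ that equals one on a set of measure at least $1-\varepsilon$. Take a grid of cubes $Q$ of side $\ell=C_\varphi\omega^{1/s}$, and let $\varphi_Q$ be $\varphi$ rescaled to $Q$. Averaging over translations of the grid shows that some translate has $\sigma(\bigcup_Q\{\varphi_Q=1\})\ge1-\varepsilon$. Fix that translate, and keep only the cubes that meet $\mathcal B$. For small $\omega_\varepsilon$, Assumption 1(ii) shows that there are at most $C\ell^{-q}$ of them and that each has $\sigma(Q)\le C\ell^q$.

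Draw $\theta_Q$ independently across cubes. It equals $\theta_0$ with probability $\varepsilon$, and otherwise has law $\pi_\pm$. Set
$$
(y,z)(\mathbf x)=\theta_0+\sum_Q\varphi_Q(\mathbf x)(\theta_Q-\theta_0).
$$
This function takes values in $\Theta$ by convexity. Its derivatives of order $1\le i\le p+1$ are $O(\omega\ell^{-i})$. Hence, for $\ell\le1$, those of order at most $p$ and the Hölder seminorms are $O(\omega\ell^{-s})$. Taking $C_\varphi$ large gives Assumption 2(iii), so both priors are supported on $\mathcal P(\delta,\kappa)$.

Because $G\ge0$,
$$
\bar\zeta_+-\bar\zeta_-=(1-\varepsilon)\int G\Big(\sum_Q\varphi_Q\Big)d\sigma\ge(1-\varepsilon)^2G(1).
$$
Also $|\zeta-F(\theta_0)|\le2\min\{1,\omega/\delta\}$ and $\sum_Q\sigma(Q)^2\le C\ell^q$. Independence across cubes then gives the bound $S$.

**Total variation.** First let the sample size be Poisson with mean $2n$. Under either prior, the data in different cubes are independent, and the data outside the cubes have a common law.

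Within one cube, let $\Lambda_\theta$ be the intensity of the observations when $\theta_Q=\theta$, and let $L_\theta$ be the likelihood ratio relative to $\theta_0$. For Poisson processes,
$$
\mathbb E_{\theta_0}[L_\theta L_{\theta'}]=e^{H(\theta,\theta')},\qquad
H(\theta,\theta')=\int\frac{(\Lambda_\theta-\Lambda_{\theta_0})(\Lambda_{\theta'}-\Lambda_{\theta_0})}{\Lambda_{\theta_0}} .
$$
By (9), $H$ is bilinear in $(\theta-\theta_0,\theta'-\theta_0)$, and $|H|\le Cn\ell^d\omega^2\le\eta$.

The mixture likelihood ratios $L_\pm$ are at least $\varepsilon$, because of the atom at $\theta_0$. The $\chi^2$ divergence between the two mixtures in this cube is therefore
$$
\mathbb E_{\theta_0}\frac{(L_+-L_-)^2}{L_-}\le\frac1\varepsilon\iint e^{H}\,d(\pi_+-\pi_-)^{\otimes2}\le\frac4\varepsilon\sum_{j\ge k}\frac{\eta^j}{j!}.
$$
In the last step, the powers $H^j$ with $j<k$ integrate to zero by moment matching. One plus the divergence is multiplicative over cubes. So the total divergence is at most $e^\chi-1$, and the total variation distance is at most $\frac12(e^\chi-1)^{1/2}$.

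The Poisson sample size has the same law under both priors, and it is at least $n$ with probability at least $1/2$. Total variation is nondecreasing in the sample size. For exactly $n$ observations, the distance $\mathrm{TV}$ is thus at most $(e^\chi-1)^{1/2}$.

Finally, any estimator satisfies
$$
\mathbb E_+|\widehat\zeta-\bar\zeta_+|+\mathbb E_-|\widehat\zeta-\bar\zeta_-|\ge(\bar\zeta_+-\bar\zeta_-)(1-\mathrm{TV}).
$$
Replacing $\bar\zeta_\pm$ by $\zeta_{\mathtt{WBATE}}$ changes each expectation by at most $S$, which gives (5). ∎

### SA-2.4 Proof of Lemma SA-4

For $J\ge1$, let $\delta=z_0<\dots<z_J=\omega$ be the points at which $T_J\big(\frac{\omega+\delta-2z}{\omega-\delta}\big)$ takes the values $(-1)^i$. For $J=0$, let $z_0=\delta$. The Lagrange weights for evaluation at zero are
$$
\lambda_i=\prod_{j\ne i}\frac{z_j}{z_j-z_i},
$$
and $\lambda_i$ has sign $(-1)^i$. Interpolating monomials and the Chebyshev polynomial gives
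$$
\sum_i\lambda_iz_i^l=0\quad(1\le l\le J),\qquad\sum_i|\lambda_i|=T_J\Big(\frac{\omega+\delta}{\omega-\delta}\Big)=:\mathsf T .
$$

Let $\pi_\pm$ put mass $|\lambda_i|/\mathsf T$ at $(\pm(-1)^iz_i,z_i)$. Monomials that are even in $y$ have equal expectations under the two laws. A monomial that is odd in $y$ and has total degree $l\le J$ has expectation $\pm\mathsf T^{-1}\sum_i\lambda_iz_i^l=0$.

Clearly $G(0)=0$. For $0<u\le1$, put $b=\delta(1-u)/u$. Then
$$
G(u)=\frac2{\mathsf T}\sum_i\frac{\lambda_iz_i}{z_i+b}=\frac2{\mathsf T}\prod_i\frac{z_i}{z_i+b}\ge0,
$$
because the sum is the partial fraction expansion of the product as a function of $b$. At $u=1$ this equals $2/\mathsf T$. ∎

### SA-2.5 Proof of Theorem 1

**The estimator.** Use a pilot fold and $K$ further folds as in Lemmas SA-1 and SA-2. Condition on a pilot whose errors are at most $\rho$. The complementary event contributes at most $2/n$ to the risk. Split $\mathcal B$ into $\mathcal B_+=\{\widetilde\tau_W\ge2\rho\}$ and its complement $\mathcal B_-$.

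On $\mathcal B_+$, write $\Delta_A=\tau_A-\widetilde\tau_A$. A finite geometric series gives
$$
\zeta=\sum_{i=0}^{K-1}\frac{(\widetilde\tau_Y+\Delta_Y)(-\Delta_W)^i}{\widetilde\tau_W^{\,i+1}}+\zeta\cdot\Big(\frac{-\Delta_W}{\widetilde\tau_W}\Big)^K.\tag{10}
$$
On this set, $\widetilde\tau_W\ge\underline\tau:=\max\{2\rho,\delta/2\}$ and $|\widetilde\tau_Y|\le\widetilde\tau_W+2\rho\le2\widetilde\tau_W$. The remainder in (10) is thus at most $(\rho/\underline\tau)^K$. The term of degree zero in $(\Delta_Y,\Delta_W)$ is known. For each $1\le k\le K$, there are at most two terms of degree $k$, with coefficients bounded by $2\underline\tau^{-k}$. We estimate their integrals over $\mathcal B_+$ by Lemma SA-2, with the pilots as the $g_i$.

On $\mathcal B_-$, we have $|\tau_Y|\le\tau_W$ and $\tau_W\in[\delta,3\rho]$. Suppose that $\delta\le r_n$, so that $\delta\le\rho$, and let
$$
P(z)=T_K\Big(\frac{3\rho+\delta-2z}{3\rho-\delta}\Big)\Big/T_K\Big(\frac{3\rho+\delta}{3\rho-\delta}\Big)=1+\sum_{k=1}^K\xi_kz^k .
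$$
Then
$$
\zeta=-\sum_{k=1}^K\xi_k\tau_Y\tau_W^{k-1}+\zeta\,P(\tau_W).\tag{11}
$$
By (4), the last term is at most $1/\cosh\big(2K\sqrt{\delta/(3\rho)}\big)$ in absolute value. All roots of $P$ are positive, so its coefficients alternate in sign, and
$$
\sum_k|\xi_k|\rho^k\le P(-\rho)\le T_K(3)\le6^K .
$$
We estimate the integrals of the monomials over $\mathcal B_-$ by Lemma SA-2, with $g_i=0$.

**Upper bound.** By Lemma SA-2(a), the total estimation error from both regions is at most $C^KM^{-a_\infty/2}$. Take $K=\lfloor c'\log n\rfloor$ with $c'$ small enough that this is at most $n^{-c}$. The remainder in (10) is at most $2^{-K}$. Therefore, uniformly over $\delta\le r_n$,
$$
\mathfrak R_n(\delta)\le\frac1{\cosh\big(c\sqrt{\delta/\delta_n^*}\big)}+Cn^{-c}.\tag{12}
$$

**Lower bound.** Apply Lemmas SA-3 and SA-4 with $\omega=2r_n$. Then $\eta$ is a constant multiple of $\log n$. Take $J=\lceil e\eta+2\log n\rceil$, so that
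$$
\sum_{j>J}\eta^j/j!\le e^{-J}e^{e\eta}\le n^{-2}.
$$
Since $\omega^{-q/s}\le n$, we get $\chi\to0$. Using (4) and $\operatorname{artanh}\sqrt x\le2\sqrt x$ for $x\le1/2$, inequality (5) gives, uniformly over $\delta\le r_n$,
$$
\mathfrak R_n(\delta)\ge\frac{(1-\varepsilon)^2(1-o(1))}{\cosh\big(C'_\varepsilon\sqrt{\delta/\delta_n^*}\big)}-C'_\varepsilon r_n^{q/(2s)}.\tag{13}
$$

**Part (i).** This follows from (12), (13), and monotonicity in $\delta$, by passing to subsequences and letting $\varepsilon\downarrow0$.

**Part (ii).** In this range $1\le\sqrt{\delta/\delta_n^*}\le\log n$, so (12) gives $\mathfrak R_n(\delta)\le\exp(-c\sqrt{\delta/\delta_n^*})$ after decreasing $c$.

For the reverse bound, take $\varepsilon=1/2$. If $\delta\le c_1r_n$ with $c_1$ small, the first term of (13) is at least twice the second, and so $\mathfrak R_n(\delta)\ge\exp(-C\sqrt{\delta/\delta_n^*})$. If $c_1r_n<\delta\le r_n$, then $\sqrt{\delta/\delta_n^*}\asymp\log n$. It then suffices that $\mathfrak R_n(\delta)\ge\mathfrak R_n(1/8)\gtrsim n^{-a_1}$. This is the lower bound in Theorem 2(i), whose proof below does not use the present theorem.

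**Part (iii).** Use the priors behind (13). They have $\bar\zeta_+-\bar\zeta_-\ge2(1-\varepsilon)^2-o(1)$, $S\to0$, and $\mathrm{TV}\to0$. By Chebyshev's inequality, under each prior the interval comes within $\sqrt S$ of that prior's mean with probability at least $1-\alpha-o(1)$. Under the first prior, it therefore comes within $\sqrt S$ of both means with probability at least $1-2\alpha-o(1)$. Letting $\varepsilon\downarrow0$ gives the claim. ∎

### SA-2.6 Proof of Theorem 2

**Upper bounds.** In both parts $\delta/\rho\to\infty$, so $\mathcal B_-$ is empty when the pilot is accurate. We use only the expansion (10), with $\underline\tau\ge\delta/2$.

For part (i), choose a fixed $K$, depending on $a$, such that $(2\rho n^a)^K\le1/n$. Lemma SA-2(b) and $\rho\le\delta$ give
$$
\mathfrak R_n(\delta)\lesssim\frac1n+\frac{\rho M^{-1/2}}\delta+\sum_{l=1}^K\Big(\frac{n^{-a_l}}\delta\Big)^l .
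$$
By (3), $\rho M^{-1/2}=o(n^{-a_1})$, so the last sum dominates.

For part (ii), take $K=\lceil\log n\rceil$. For every $\beta\in(0,a_\infty)$, Lemma SA-2(a) gives
$$
\mathfrak R_n(\delta_n)\lesssim\frac1n+\Big(\frac{2\rho}{\delta_n}\Big)^K+M^{-\beta}\sum_{k\ge1}\Big(\frac{2C_\beta\rho}{\delta_n}\Big)^k\lesssim M^{-\beta}.
$$
Since $M=n^{q/(2s+d)+o(1)}$, letting $\beta\uparrow a_\infty$ gives $\mathfrak R_n(\delta_n)\le n^{-\gamma+o(1)}$.

**Lower bounds.** In part (i), the $k$th term of the maximum is at most $n^{-k(a_\infty-a)}$, and the first is at least $n^{-a_1}$. The maximum is therefore attained at some $k\le a_1/(a_\infty-a)$. Fix that $k$, and put $\omega=c_2n^{-a_k}\le\delta$ and $\theta_0=(\delta,\delta)$.

Let $\pi_+$ put mass $2^{1-k}\binom ki$ at $(\delta,\delta+i\omega/k)$ for even $i\in\{0,\dots,k\}$, and let $\pi_-$ do the same for odd $i$. A $k$th difference annihilates polynomials of degree less than $k$, so the required moments agree. Moreover,
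$$
G(u)=2^{1-k}\sum_{i=0}^k\binom ki\frac{(-1)^i\delta}{\delta+iu\omega/k}
=\frac{2^{1-k}\,\delta\,k!\,(u\omega/k)^k}{\prod_{i=0}^k(\delta+iu\omega/k)}\ge0,
$$
and $G(1)\gtrsim(\omega/\delta)^k$.

Take $\varepsilon=1/2$. Since $a_k>a_\infty$, we have $\eta\to0$. By (6), a small fixed $c_2$ ensures that $(e^\chi-1)^{1/2}\le1/2$. By (3),
$$
S\lesssim\omega^{1+q/(2s)}/\delta=o(n^{-a_1}/\delta),
$$
which is negligible relative to the maximum. Now (5) proves part (i).

For part (ii), fix $a\in(0,a_\infty)$ and $k\ge1$. Eventually $\delta_n\le n^{-a}$, so $\mathfrak R_n(\delta_n)\ge\mathfrak R_n(n^{-a})\gtrsim n^{-k(a_k-a)}$. Let $a\uparrow a_\infty$ and then $k\to\infty$. By (1), $k(a_k-a_\infty)\to\gamma$. ∎

### SA-2.7 Proof of Theorem 3

**Lower bound.** Apply Lemmas SA-3 and SA-4 with $\omega=\kappa\delta_n$. Then $\eta\to0$ and $S\to0$. By (6) with $k=J+1$, also $\chi\to0$. Use (5) and let $\varepsilon\downarrow0$.

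**Upper bound.** For $J=0$, report zero. For $J\ge1$, write
$$
T_J\Big(\frac{\kappa+1-2z}{\kappa-1}\Big)\Big/T_J\Big(\frac{\kappa+1}{\kappa-1}\Big)=1+\sum_{k=1}^J\xi_kz^k .
$$
As in (11), evaluating at $z=\tau_W/\delta_n\in[1,\kappa]$ gives
$$
\Big|\zeta_{\mathtt{WBATE}}+\sum_{k=1}^J\xi_k\delta_n^{-k}\int\tau_Y\tau_W^{k-1}\,d\sigma\Big|\le1\Big/T_J\Big(\frac{\kappa+1}{\kappa-1}\Big).
$$
It suffices to estimate the $k$th integral with error $o(\delta_n^k)$.

Take $J$ folds of mean size $m=n/(4J)$ and the admissible bandwidth $h=m^{-a_J/s}$. Then $h^s=o(\delta_n)$ and $h^q=(mh^{2s+d})^J$. Integrate the product of one estimate $\widehat\tau_{Y,h}$ and $k-1$ estimates $\widehat\tau_{W,h}$, all from different folds. Each factor has a target of size at most $\kappa\delta_n$ and bias $o(\delta_n)$, so the product has bias $o(\delta_n^k)$. By (2), the variance of its integral, divided by $\delta_n^{2k}$, is at most
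$$
Ch^q\Big(1+\frac1{mh^d\delta_n^2}\Big)^J\lesssim h^q+\Big(\frac{h^s}{\delta_n}\Big)^{2J}\to0 .\qquad∎
$$

### SA-2.8 Proof of Theorem 4

Use folds of mean size $m=n/4$ and $h=m^{-1/(2s+d-q)}$, so that $h^s\asymp n^{-a_1}$. For any known $v$ with $|v|\le1$, Lemma SA-1 and (2) give
$$
\mathbb E\Big|\int v\,(\widehat\tau_{A,h}-\tau_A)\,d\sigma\Big|\lesssim h^s.\tag{14}
$$

**Part (i).** Let $I_A=\int\tau_A\,d\sigma$ and $\widehat I_A=\int\widehat\tau_{A,h}\,d\sigma$. Since $I_W\ge\delta$ and $|\zeta_{\mathtt C}|\le1$,
$$
\Big|\frac{\widehat I_Y}{\max\{\widehat I_W,\delta\}}-\zeta_{\mathtt C}\Big|\le\frac{|\widehat I_Y-I_Y|+|\widehat I_W-I_W|}{\delta}.
$$
Now apply (14).

**Part (ii).** Partition $\mathcal B$ into $N$ cells of small diameter, discarding those of mass zero. Apply the estimator of part (i) to the normalized restriction of $\sigma$ to each cell, and average the results using the cell masses. By (14), the total estimation error is $\lesssim Nh^s/\delta_n$. Within a cell, the complier-weighted and $\sigma$-weighted averages of $\zeta$ differ by at most the oscillation of $\zeta$ there. Refining the partition slowly enough sends both errors to zero.

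**Part (iii), sufficiency.** Here $mh^{2s+1}=1$ and $h^s=o(\delta_n)$. The fit of $W$ on the control side is exactly zero. On the treated side, since $s\ge1$, for $\mathbf u\in B(\mathbf x,h)$ we have
$$
\operatorname{Var}[W\mid\mathbf X=\mathbf u]\le\mu_{W,1}(\mathbf u)\le\tau_W(\mathbf x)+Ch .
$$
The proof of Lemma SA-1 therefore gives
$$
\mathbb E(\widehat\tau_{W,h}-\tau_W)^2\lesssim h^{2s}+\frac{\tau_W+h}{mh^2}\lesssim h^{2s}+\tau_Wh^{2s-1}\lesssim\tau_Wh^s .
$$

Let $D=\max\{\widehat\tau_{W,h},\delta_n\}$. When $|\widehat\tau_{W,h}-\tau_W|\le\tau_W/2$, we have $|\tau_W/D-1|\le2|\widehat\tau_{W,h}-\tau_W|/\tau_W$. The opposite event has probability $\lesssim h^s/\tau_W$, and on it $|\tau_W/D-1|\le\tau_W/\delta_n$. Hence, uniformly on $\mathcal B$,
$$
\mathbb E|\tau_W/D-1|\lesssim\sqrt{h^s/\delta_n}.
$$

Use the estimator $\int\widehat\tau_{Y,h}/D\,d\sigma$, with $\widehat\tau_{Y,h}$ computed from a second fold. Applying (14) conditionally on $D$, its risk is at most
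$$
Ch^s/\delta_n+\int\mathbb E|\tau_W/D-1|\,d\sigma\to0 .
$$

**Part (iii), necessity.** Suppose that $n\delta_n^{2+1/s}$ is bounded along a subsequence, and put $\ell=\delta_n^{1/s}$. By mollification, choose a smooth $\psi$ with values in $[0,1]$ that equals one on $\mathcal B$, vanishes at distance greater than $\ell$ from $\mathcal B$, and has $i$th derivatives of order $\ell^{-i}$. By Assumption 1(ii), its support has area $\lesssim\ell$.

Let $\mathbf X$ be uniform, let $W(0)=0$, and let $W(1)$ be an independent Bernoulli$(\delta_n)$ variable. Given the score and type, let all potential outcomes be Bernoulli$(1/2)$, except that compliers have $Y(0)\sim\text{Bernoulli}(1/2-b\,\psi(\mathbf X))$. For $b=0$ and for a small fixed $b>0$, these distributions belong to the subclass, and $\zeta_{\mathtt{WBATE}}=b$.

The two observed laws differ only in the mean of $Y$ on the control side, by $b\delta_n\psi$. The Kullback–Leibler divergence between the samples is thus $\lesssim b^2n\delta_n^2\ell\lesssim b^2$. For small $b$, Pinsker's inequality bounds their total variation distance by $1/2$. The risk is then at least $b/4$ along the subsequence. ∎

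## References

Bandeira, A. S., J. Niles-Weed, and P. Rigollet (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning* 2.

Bertanha, M., and M. J. Moreira (2020). Impossible inference in econometrics: Theory and applications. *Journal of Econometrics* 218.

Caetano, C., G. Caetano, and J. C. Escanciano (2026). Identification and estimation in fuzzy regression discontinuity designs with covariates. arXiv:2602.01417.

Cai, T. T., and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Cattaneo, M. D., R. Titiunik, and R. Yu (2025). Estimation and inference in boundary discontinuity designs: Location-based methods. arXiv:2505.05670.

Chang, W., and A. K. Kuchibhotla (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

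Chen, X., and W. Y. Gao (2026). Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.

Feir, D., T. Lemieux, and V. Marmer (2016). Weak identification in fuzzy regression discontinuity designs. *Journal of Business & Economic Statistics* 34.

Frölich, M. (2007). Nonparametric IV estimation of local average treatment effects with covariates. *Journal of Econometrics* 139.

Han, Y., J. Jiao, and R. Mukherjee (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields* 177.

Kerkyacharian, G., and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics* 24.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Noack, C., and C. Rothe (2024). Bias-aware inference in fuzzy regression discontinuity designs. *Econometrica* 92.

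Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Wu, Y., and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.
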